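# Shared Pattern Matching: Mining Induced Subgraphs with Polynomial Delay in Graphs of Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the complexity of finding subgraph features for graph classification and regression. The task is to list, up to isomorphism, the connected induced subgraphs of a database that survive an anti-monotone pruning rule, such as a frequency threshold. The strongest published guarantee we know of is incremental polynomial time on graphs of bounded treewidth, all of which are sparse. We present a method, *shared pattern matching (SPM)*, that has polynomial delay on vertex-labeled graphs of bounded clique-width. This class contains dense graphs, and testing a single pattern is NP-complete already at clique-width two. SPM shares the work of these tests among all surviving patterns. As a consequence, the optimal $L_1$-penalized model over patterns of all sizes can be computed in time polynomial in the input length and the number of patterns that survive safe pruning. We also prove a converse. Unless FPT = W[1], bounded clique-width is necessary for output-polynomial mining in every class that is closed under vertex-minors or defined by one forbidden induced subgraph.

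**Keywords:** Graph mining, Predictive pattern mining, Polynomial delay, Clique-width, Sparse learning

## 1 Introduction

In this paper we ask on which graph databases the informative induced subgraphs can be found efficiently. Given graphs $G_1,\dots,G_n$, let $x_i(H)\in\{0,1\}$ indicate whether a connected graph $H$ occurs in $G_i$ as an induced subgraph. A pattern-based predictor has the form

$$\sum_H w_H\,x_i(H)+b. \tag{1}$$

There are exponentially many features, so a learner grows patterns from small to large and stops wherever a pruning rule applies. The rule may be a frequency threshold [16, 23], or a bound derived from the learning objective [19, 21].

Pruning controls how many patterns are visited. It does not control the cost of a visit, because evaluating $x_i(H)$ is NP-complete. A small set of surviving patterns therefore does not by itself give an efficient learner.

Earlier guarantees follow two approaches, surveyed in [22]. The first restricts the graphs so strongly that matching takes polynomial time, as for forests. The second allows NP-complete matching and charges its cost to the patterns already found. Horváth and Ramon [15] introduced this approach for graphs of bounded treewidth, and Horváth, Otaki and Ramon [14] extended it to induced patterns. Both algorithms depend on small vertex separators, which dense graphs lack. The standard dense counterpart of treewidth is clique-width. As far as we know, it has been open whether mining is possible in output-polynomial time when the clique-width is bounded.

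We answer this question positively, with the stronger guarantee of polynomial delay (Theorem 2). No bound is placed on the degree or size of the patterns. Bounded treewidth implies bounded clique-width [8], so for vertex-labeled graphs the theorem improves on [14] in both the graph class and the running time. We then show that bounded clique-width is exactly the tractable case within two families of graph classes (Corollary 11).

### 1.1 Notation and outline

We write $[n]=\{1,\dots,n\}$. Graphs are finite, simple and vertex-labeled. An *embedding* is an injective map that preserves labels, adjacency and non-adjacency, and $H\preceq G$ means that $H$ embeds in $G$. The neighborhood of $v$ in $H$ is $\mathrm{nb}_H(v)$. The *classes* of a vertex set $A$ are the equivalence classes of $A$ under the relation of having the same neighbors outside $A$.

§2 defines the problem and reviews earlier methods. §3 develops SPM, §4 gives the lower bounds, and §5 concludes. Deferred proofs are in the Appendix.

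## 2 Preliminaries

### 2.1 Problem setup

A *pattern* is a nonempty connected graph, taken up to isomorphism. Its occurrence vector is $x(H)=(x_1(H),\dots,x_n(H))$. Let $N$ be the length of the input.

A *pruning rule* is a polynomial-time test of the pair $(H,x(H))$. Let $\mathcal F$ be the set of patterns that have $x(H)\ne0$ and pass the test. We require anti-monotonicity: every nonempty connected induced subgraph of a member of $\mathcal F$ belongs to $\mathcal F$. Frequent subgraph mining is the case in which the test compares $\sum_i x_i(H)$ with a threshold.

An algorithm that lists $\mathcal F$ without repetition can be efficient in three increasingly strong senses.

- It is *output-polynomial* if its total time is polynomial in $N+|\mathcal F|$.
- It runs in *incremental polynomial time* if each waiting time is polynomial in $N$ and the number of earlier outputs.
- It has *polynomial delay* if each waiting time is polynomial in $N$ alone.

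Waiting times include those before the first output and after the last. We use a random access machine and store dictionaries as tries.

The *clique-width* of a graph is the least number of auxiliary colors needed to build it from single vertices by disjoint unions, recolorings, and complete joins between two colors. Vertex labels play no role in this definition. The $P_4$-free graphs, or cographs, have clique-width at most two.

A *layout* of $G$ is a rooted binary tree whose leaves are the vertices of $G$. For a node $z$, let $V_z$ be the set of leaves below $z$, and let $K_z$ be the set of classes of $V_z$. The *width* of the layout is $\max_z|K_z|$.

The algorithm uses two published results. Both involve rank-width, which is at most clique-width, does not increase on induced subgraphs, and increases by at most one when a vertex is added.

- **(F1)** For fixed $c$, a rank decomposition of width at most $3c+1$ can be found in polynomial time for any graph of rank-width at most $c$ [20]. A binary matrix of rank $r$ has at most $2^r$ distinct rows, so this gives a layout of width at most $k:=2^{3c+1}$.
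- **(F2)** For fixed $r$, canonical forms of vertex-colored graphs of rank-width at most $r$ can be computed in polynomial time [13, Corollary 1.4]. Two such graphs have the same canonical form exactly when they are isomorphic.

### 2.2 Existing methods

Deciding $H\preceq G$ is NP-complete for cographs [10], so testing each pattern from scratch gives no useful bound. The methods of [14, 15] use dynamic programming on a tree decomposition of $G$. A state consists of a small separator of $H$ together with some of the components it leaves. There can be exponentially many states, but most of them also occur in smaller patterns and have already been computed.

A cut in a layout can be crossed by quadratically many edges, and then there is no small separator to remove. The constraint on a pair of vertices can also depend on which of the two goes to which side. For example, join $a_i$ to $b_j$ whenever $i\le j$, and cut after some index. Every $a$ on the left is adjacent to every $b$ on the right, whereas no $b$ on the left is adjacent to an $a$ on the right. We therefore need a different description of the ways in which a pattern can be divided.

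## 3 Shared pattern matching

### 3.1 Basic idea

At each node of a layout, a part of the pattern has to be divided between the two children. We show that the possible divisions are covered by polynomially many families. In each family some vertices have a fixed side, and the rest form *blocks* that can be assigned independently.

A family can have exponentially many members. However, the successful members can be counted from tables for the graphs obtained by deleting one block. All tables are stored by isomorphism type and shared across patterns. Finally, we show that the number of stored types is linear in the number of tested patterns, up to a factor polynomial in $N$.

A linear bound suffices because of the following standard observation (see, e.g., [7]).

**Lemma 1.** *Let $D$ be a known polynomial in $N$. Suppose that an algorithm with $J$ outputs, each of polynomial length, produces its $j$-th output within $jD$ steps and halts within $(J+1)D$ steps. Then the same list can be produced with polynomial delay.*

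To see this, hold the outputs in a buffer and release the $j$-th one at step $jD$.

### 3.2 Main theorem for shared pattern matching

**Theorem 2.** *Fix $c$. Given a database of graphs of clique-width at most $c$ and any pruning rule, SPM lists all pairs $(H,x(H))$ with $H\in\mathcal F$ with polynomial delay. The algorithm is deterministic and lists patterns in order of size. Its total time and memory are at most $(|\mathcal F|+1)\,\mathrm{poly}(N)$.*

The proof is in §3.3. We first give a consequence for learning the model (1). For responses $y_i$ and a penalty $\lambda>0$, consider minimizing

$$P_\lambda(w,b)=\tfrac12\sum_i\Big(\sum_H w_Hx_i(H)+b-y_i\Big)^2+\lambda\|w\|_1 .$$

The dual problem maximizes $D_\lambda(\theta)=\lambda y^\top\theta-\lambda^2\|\theta\|_2^2/2$ subject to $\sum_i\theta_i=0$ and $|x(H)^\top\theta|\le1$ for every $H$. Take any $(\tilde w,\tilde b)$ and any dual feasible $\tilde\theta$, and put $\rho=\sqrt{2(P_\lambda(\tilde w,\tilde b)-D_\lambda(\tilde\theta))}/\lambda$. Nakagawa et al. [19, Theorem 2] prove that a pattern with a nonzero optimal coefficient must satisfy

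$$\max\Big\{\sum_{\tilde\theta_i>0}x_i(H)\tilde\theta_i,\ -\!\!\sum_{\tilde\theta_i<0}x_i(H)\tilde\theta_i\Big\}+\rho\sqrt{\sum_i x_i(H)}\ \ge 1. \tag{2}$$

**Corollary 3.** *Let $y,\lambda,\tilde\theta,\rho^2$ be given as rationals, and let $\mathcal F$ be the set of patterns satisfying (2). On databases of bounded clique-width, an exact minimizer of $P_\lambda$ over all patterns can be computed in time polynomial in $N+|\mathcal F|$.*

### 3.3 Proof of Theorem 2

Compute a layout of width at most $k$ for each $G_i$ by (F1), and number the classes at each node. Fix one database graph $G$ and a pattern $H$ of rank-width at most $c+1$. Write $e(u,v)\in\{0,1\}$ for adjacency in $H$, with $e(u,u)=0$.

**Queries.** A *query* $(z,A,L)$ consists of a node $z$, a set $A\subseteq V(H)$, and a list $L(v)\subseteq K_z$ for each $v\in A$. Its value $f_z(A,L)$ is 1 if $H[A]$ has an embedding in $G[V_z]$ that sends each $v$ into a class in $L(v)$. Otherwise its value is 0.

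The query is *admissible* if all lists are nonempty, vertices in the same class of $A$ have equal lists, and vertices in different classes have disjoint lists. In particular, $A$ then has at most $k$ classes.

The root has only one class. The root query with $A=V(H)$ and this class as every list is admissible, and it decides whether $H\preceq G$. Queries at leaves are answered directly.

Now let $(z,A,L)$ be admissible, and let $z$ have children $z_1,z_2$. Each class $\alpha$ of a child is contained in a class $\alpha^\uparrow\in K_z$. Adjacency between $\alpha\in K_{z_1}$ and $\beta\in K_{z_2}$ is constant, and we denote it by $M(\alpha,\beta)$.

A *guess* consists of sets $U_j\subseteq K_{z_j}$ and maps $r_j:U_j\to A$ for $j=1,2$. It proposes which classes are used, and one vertex mapped into each. For $v\in A$, define

$$\begin{aligned}
L_1(v)&=\{\alpha\in U_1:\ \alpha^\uparrow\in L(v),\ e(v,r_2(\beta))=M(\alpha,\beta)\text{ for all }\beta\in U_2\},\\
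L_2(v)&=\{\beta\in U_2:\ \beta^\uparrow\in L(v),\ e(r_1(\alpha),v)=M(\alpha,\beta)\text{ for all }\alpha\in U_1\}.
\end{aligned}$$

The *type* of $v$ is $\tau(v)=(L_1(v),L_2(v))$. For $\alpha,\alpha'\in L_1(u)$ and $\beta,\beta'\in L_2(v)$,

$$M(\alpha,\beta)=e(u,r_2(\beta))=M(\alpha',\beta)=e(r_1(\alpha'),v)=M(\alpha',\beta').$$

Call this common value $\mu(u,v)$, and set $\mu(u,v)=0$ if either list is empty. Let $\Delta$ be the digraph on $A$ with an arc $u\to v$ whenever $u\ne v$ and $e(u,v)\ne\mu(u,v)$.

A *split* is a partition $(A_1,A_2)$ of $A$, with parts allowed to be empty, such that:

- $r_j(U_j)\subseteq A_j$ for $j=1,2$;
- $L_j$ is nonempty on $A_j$ for $j=1,2$;
- no arc of $\Delta$ goes from $A_1$ to $A_2$.

**Lemma 4.**

*(a) Under each guess, at most $t:=(k+1)^2$ types occur.*

*(b) For every split, the two queries $(z_j,A_j,L_j)$ are admissible.*

*(c) We have $f_z(A,L)=1$ if and only if some guess has a split with $f_{z_1}(A_1,L_1)=f_{z_2}(A_2,L_2)=1$.*

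**Covering the splits.** Fix a guess. For $S\subseteq A$, let $\mathrm{out}(S)$ be the set of vertices reachable from $S$ in $\Delta$, and let $\mathrm{in}(S)$ be the set of vertices from which $S$ is reachable. Both sets contain $S$.

A *seed* is a pair $(Y,\mathcal S)$, where $Y\subseteq A$ has size at most $t$ and $\mathcal S$ is a set of types. It defines

$$\begin{aligned}
X_1&=\mathrm{out}\big(Y\cup r_1(U_1)\cup\{v:L_2(v)=\emptyset\}\big),\\
X_2&=\mathrm{in}\big(r_2(U_2)\cup\{v\notin X_1:\tau(v)\notin\mathcal S\}\big).
\end{aligned}\tag{3}$$

Put $Z=A\setminus(X_1\cup X_2)$. The seed is *valid* if $X_1\cap X_2=\emptyset$, the lists $L_1$ are nonempty on $X_1\cup Z$, and every arc of $\Delta[Z]$ has its reverse in $\Delta[Z]$. The *blocks* of a valid seed are the components of $\Delta[Z]$.

**Lemma 5.**

*(a) For a valid seed, adding each block to either $X_1$ or $X_2$ always gives a split.*

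*(b) Every split arises in this way from a valid seed.*

*(c) For a valid seed, let $B$ be the union of $X_1$, $X_2$ and some blocks. Evaluating (3) in $\Delta[B]$ gives the same $X_1$ and $X_2$, and the resulting blocks are exactly the original blocks contained in $B$.*

Bojańczyk et al. [4] describe cuts of low rank through reachability in digraphs of this kind, and parts (a) and (b) are a version of their structure theorem for such cuts. Part (c) is the property that lets us pass to smaller graphs. We prove all three parts directly.

**Tables.** Fix a valid seed with set of blocks $\mathcal B$. For $Q\subseteq\mathcal B$, put

$$g_j(Q)=f_{z_j}\Big(X_j\cup\bigcup Q,\ L_j\Big).$$

These queries are admissible by Lemmas 4(b) and 5(a). The *table* of $P\subseteq\mathcal B$ consists of the numbers

$$\sigma_j(P,a)=\sum_{Q\subseteq P,\ |Q|=a}g_j(Q),\qquad
T(P,a,b,d)=\sum_{\substack{Q_1,Q_2\subseteq P\\ |Q_1|=a,\ |Q_2|=b\\ |Q_1\cup Q_2|=d}}g_1(Q_1)\,g_2(Q_2).$$

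Entries with an index larger than $|P|$ are zero. Two sets of sizes $a$ and $|\mathcal B|-a$ whose union is $\mathcal B$ are complementary. Lemmas 4 and 5 therefore give

$$f_z(A,L)=1\iff \sum_a T(\mathcal B,a,|\mathcal B|-a,|\mathcal B|)>0\ \text{ for some guess and valid seed.}\tag{4}$$

**Lemma 6.** *Let $p=|P|$. Then $\sigma_j(P,p)=g_j(P)$, and*

$$\begin{aligned}
(p-a)\,\sigma_j(P,a)&=\sum_{C\in P}\sigma_j(P\setminus\{C\},a) &&(a<p),\\
(p-d)\,T(P,a,b,d)&=\sum_{C\in P}T(P\setminus\{C\},a,b,d) &&(d<p),\\
T(P,a,b,p)&=\sigma_1(P,a)\,\sigma_2(P,b)-\sum_{d<p}T(P,a,b,d).
\end{aligned}$$

This is the ranked subset convolution of Björklund et al. [2]. We have written it using Kelly's counting argument [17], so that it does not depend on an ordering of the blocks.

**Sharing.** We evaluate queries by (4) and tables by Lemma 6, recursively. One dictionary is used for the entire mining run, with the following keys.

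- The key of a query consists of $z$ and the canonical form of $H[A]$, additionally colored by $L$.
- The key of a table consists of $z$, $\mathcal S$, and the canonical form of $H[B]$, where $B=X_1\cup X_2\cup\bigcup P$. Each vertex is additionally colored by its type and by two flags, which record membership in $Y\cup r_1(U_1)$ and in $r_2(U_2)$.

Keys are computable in polynomial time by (F2). A call is expanded only if its key is absent from the dictionary. Merging isomorphic states is also used, for a single embedding problem, in [3].

Put $q=2kt$. A *piece* of $H$ is a graph $H[B]$ with an additional coloring, from a fixed palette whose size depends only on $k$, such that:

1. $B$ has at most $q$ classes in $H$.
2. There is a set $W\subseteq V(H)$ with $|W|\le q$ such that vertices of $B\setminus W$ with the same neighbors in $W$ have the same additional color.

**Lemma 7.** *The value of a query or table is determined by its key. The colored graph in the key is a piece of $H$.*

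A piece may be disconnected, so it need not be a pattern. The next lemma nevertheless charges pieces to patterns. It plays the role that the separator argument plays in [14, 15].

**Lemma 8.** *Let $\mathcal H$ be a nonempty set of patterns with at most $m$ vertices, closed under nonempty connected induced subgraphs. The pieces of members of $\mathcal H$ fall into at most $C_k|\mathcal H|(m+1)^{9q}$ isomorphism types, where $C_k$ depends only on $k$.*

**Candidates.** A new vertex can be attached to a pattern in exponentially many ways, but only polynomially many are needed. An *extension* of a pattern $R$ adds one vertex whose label occurs in the database. Its neighborhood must be nonempty and equal to $E$ or to $\mathrm{nb}_R(u)\,\triangle\,E$, for some $u\in V(R)$ and some $E\subseteq V(R)$ with $|E|\le2k$.

**Lemma 9.** *Every pattern $H\preceq G_i$ with at least two vertices is an extension of a connected graph $H-v$.*

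Algorithm 1 combines these parts with levelwise search [1, 16].

> **Algorithm 1: Shared pattern matching**
>
> 1. Compute the layouts. Start with an empty dictionary and an empty first-in, first-out queue.
> 2. Call Process($H$) for each one-vertex pattern of the database.
> 3. While the queue is nonempty, remove its first pattern $R$, output $(R,x(R))$, and call Process($H$) for every extension $H$ of $R$.
>
> **Process($H$).** Return if an isomorphic graph has already been tested, or if some nonempty connected $H-v$ has not been accepted. Otherwise *test* $H$ by evaluating its $n$ root queries. If $x(H)\neq 0$ and $H$ passes the pruning rule, *accept* it and append it to the queue.

**Proof of Theorem 2.** Patterns leave the queue in order of size, and none is accepted twice. Step 2 accepts all one-vertex members of $\mathcal F$. Suppose that all members with $\ell$ vertices have been accepted by the time the first of them leaves the queue, and let $H\in\mathcal F$ have $\ell+1$ vertices. By anti-monotonicity, every connected $H-v$ has been accepted. By Lemma 9, $H$ is generated from one of these graphs. It is therefore accepted before any pattern with $\ell+1$ vertices leaves the queue. By induction, the algorithm lists exactly $\mathcal F$.

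Every candidate arises by adding one vertex to an induced subgraph of a database graph. It has rank-width at most $c+1$ and at most $N+1$ vertices, so (F2) applies throughout.

Let $\mathcal H_j$ be the set of patterns tested by the end of the $j$-th iteration of Step 3, where $j=0$ refers to the end of Step 2. Each pattern has polynomially many extensions, so $|\mathcal H_j|\le(j+1)\,\mathrm{poly}(N)$.

Any proper connected induced subgraph of a pattern $H$ can be grown, one vertex at a time, to a connected $H-v$. The check in Process thus implies, by induction on size, that $\mathcal H_j$ is closed under nonempty connected induced subgraphs. There are at most $2N$ layout nodes and a constant number of choices for $\mathcal S$. By Lemmas 7 and 8, at most $(j+1)\,\mathrm{poly}(N)$ distinct keys have been requested.

A query at $z$ calls only tables at $z$. A table at $z$ calls tables at $z$ on fewer vertices, and queries at the children of $z$. Hence no key is requested during its own expansion, and each key is expanded at most once.

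Expanding a query examines $O_k((N+2)^{2k+t})$ pairs of a guess and a seed. Expanding a table takes at most $N+3$ calls and polynomially many operations on integers of $O(N)$ bits. Each expansion therefore has polynomial cost, counting the key computations and lookups for its calls.

It follows that the $j$-th iteration ends within $(j+1)D$ steps for a fixed polynomial $D=D(N)$. The $j$-th output is made at the start of that iteration, and there are $|\mathcal F|$ iterations. After enlarging $D$ to cover the writing of one output, Lemma 1 gives polynomial delay. ∎

### 3.4 Practical considerations

The dictionary does not depend on the pruning rule. When Corollary 3 is applied to a sequence of penalties, it can be kept from one penalty to the next.

We have not optimized the exponent. Apart from the cost of the rule, it is $O(k^3)$, and (F1) gives $k=2^{3c+1}$. Theorem 2 should therefore be read as a complexity result. The memory grows with $|\mathcal F|$, which can be exponential in $N$ if the rule is weak. Edge labels are not covered.

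## 4 Lower bounds

The next theorem shows why the graph class must be restricted, why the exponent depends on $c$, and why patterns are taken to be induced. A *circle graph* is the intersection graph of chords of a circle. Members of a graph class may carry arbitrary vertex labels.

**Theorem 10.** *Consider frequent subgraph mining with two database graphs and threshold two.*

*(a) Unless FPT = W[1], there is no output-polynomial algorithm for any of the following classes: bipartite, co-bipartite, split, or circle graphs.*

*(b) Unless FPT = W[1], no algorithm for clique-width at most $c$ runs in time $g(c)(N+|\mathcal F|)^{O(1)}$, with $g$ computable and an exponent independent of $c$.*

*(c) If occurrence means containment as a not necessarily induced subgraph, there is no output-polynomial algorithm for clique-width at most three unless P = NP.*

A *vertex-minor* is obtained by repeatedly deleting a vertex or complementing the edges inside the neighborhood of a vertex. Theorems 2 and 10(a) combine into a dichotomy.

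**Corollary 11.** *Let $\mathcal C$ be a graph class that is closed under vertex-minors or defined by one forbidden induced subgraph. If $\mathcal C$ has bounded clique-width, its frequent connected induced subgraphs can be mined with polynomial delay. Otherwise they cannot be mined in output-polynomial time unless FPT = W[1].*

## 5 Conclusions

We showed that induced subgraph features of graphs of bounded clique-width can be listed with polynomial delay under any anti-monotone pruning rule. For safe pruning, this turns a bound on the number of surviving patterns into a bound on the time needed to learn the optimal sparse model. Within two families of graph classes, bounded clique-width is also necessary unless FPT = W[1]. We do not know whether the same delay can be achieved in polynomial space, and we leave open the classification of all hereditary classes.

## Appendix A: Proofs

**Proof of Lemma 4.** (a) Suppose that $\alpha\in L_1(u)\cap L_1(v)$. Then $\alpha^\uparrow\in L(u)\cap L(v)$, so $u$ and $v$ lie in the same class of $A$ and $L(u)=L(v)$. Also $e(u,r_2(\beta))=M(\alpha,\beta)=e(v,r_2(\beta))$ for all $\beta\in U_2$. Hence $L_1(u)=L_1(v)$. Distinct lists $L_1$ are thus disjoint, and $L_1$ takes at most $k+1$ values. The same holds for $L_2$.

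(b) The lists are nonempty by the definition of a split. Suppose that $u,v\in A_1$ have the same neighbors outside $A_1$. Then $L(u)=L(v)$, and $u,v$ have the same neighbors in $r_2(U_2)\subseteq A_2$. Hence $L_1(u)=L_1(v)$.

Conversely, suppose that $L_1(u)$ and $L_1(v)$ intersect. By the proof of (a), these lists are equal and $u,v$ have the same neighbors outside $A$. For $w\in A_2$, the absence of arcs from $A_1$ to $A_2$ gives

$$e(u,w)=\mu(u,w)=\mu(v,w)=e(v,w).$$

Thus $u$ and $v$ lie in the same class of $A_1$. The argument for $A_2$ is symmetric.

(c) Given embeddings for the two sides of a split, take their union. It is injective because $V_{z_1}$ and $V_{z_2}$ are disjoint, and it respects $L$. For $u\in A_1$ and $v\in A_2$, the adjacency of the images is $\mu(u,v)=e(u,v)$. So the union is an embedding.

Conversely, let $\varphi$ be an embedding that respects $L$. Put $A_j=\varphi^{-1}(V_{z_j})$. Let $U_j$ consist of the classes of $z_j$ that meet the image, and let $r_j$ choose a preimage for each. For $v\in A_j$, the class of $\varphi(v)$ then belongs to $L_j(v)$. Consequently $e(u,v)=\mu(u,v)$ for all $u\in A_1$ and $v\in A_2$. Thus $(A_1,A_2)$ is a split, and both of its queries have value 1. ∎

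**Proof of Lemma 5.** (a) No arc leaves $X_1$, no arc enters $X_2$, and no arc joins different blocks. We have $r_j(U_j)\subseteq X_j$. The lists $L_1$ are nonempty on $X_1\cup Z$ by validity, and the lists $L_2$ are nonempty outside $X_1$ by (3).

(b) Let $(A_1,A_2)$ be a split. For each type $\tau$ present in $A_1$, choose a vertex $y_\tau\in A_1$ of that type that maximizes $|\mathrm{out}(y_\tau)|$. Let $Y$ consist of these vertices. The set that generates $X_1$ lies in $A_1$, and no arc leaves $A_1$. Hence $X_1\subseteq A_1$.

Let $\mathcal S$ be the set of types present in $A_1\setminus X_1$. The set that generates $X_2$ then lies in $A_2$, and no arc enters $A_2$. Hence $X_2\subseteq A_2$. Every vertex of $Z$ has its type in $\mathcal S$, so $L_1$ is nonempty on $X_1\cup Z$.

Suppose that $\Delta[Z]$ contains an arc $u\to v$ but not its reverse. Then $\mu(u,v)\ne\mu(v,u)$. Since $\mu$ depends only on types, the types $\tau=\tau(u)$ and $\tau'=\tau(v)$ are distinct, and there is exactly one arc between any vertex of type $\tau$ and any vertex of type $\tau'$.

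Both types belong to $\mathcal S$. Choose $u'\in A_1\setminus X_1$ of type $\tau'$. Since $\mathrm{out}(y_\tau)\subseteq X_1$, the arc between $u'$ and $y_\tau$ must be $u'\to y_\tau$. So $\mathrm{out}(u')$ strictly contains $\mathrm{out}(y_\tau)$, and

$$|\mathrm{out}(y_{\tau'})|\ \ge\ |\mathrm{out}(u')|\ >\ |\mathrm{out}(y_\tau)|.$$

Exchanging $\tau$ and $\tau'$ gives the opposite strict inequality, a contradiction. The seed is therefore valid. Since no arc leaves $A_1$, the set $A_1\cap Z$ is a union of blocks.

(c) The generating set of $X_1$, and every path starting in it, lie in $X_1\subseteq B$. So $X_1$ is unchanged. The generating set of $X_2$, and every path ending in it, lie in $X_2\subseteq B$. So $X_2$ is unchanged. What remains of $B$ is the union of the retained components of $\Delta[Z]$. ∎

**Proof of Lemma 6.** The only subset of $P$ of size $p$ is $P$ itself. A subset of size $a$ avoids exactly $p-a$ blocks of $P$, so it is counted $p-a$ times on the right of the first identity. Likewise, a pair whose union has size $d$ is counted $p-d$ times on the right of the second. Finally, $\sigma_1(P,a)\sigma_2(P,b)$ is the sum of $g_1(Q_1)g_2(Q_2)$ over all pairs of sizes $a$ and $b$. Grouping these pairs by the size of their union gives the third identity. ∎

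**Proof of Lemma 7.** The value of a query is determined by its key by definition. For a table, the node $z$ and the types determine $\mu$ on $B$, and hence $\Delta[B]$. By Lemma 5(c), the flags and $\mathcal S$ then determine $X_1$, $X_2$ and the blocks in $P$. An isomorphism between the colored graphs of two equal keys therefore matches these sets. It preserves every value $g_j(Q)$, and so it preserves the table.

For a query, $A$ has at most $k$ classes and $L$ is constant on each. For every pair of classes, choose a vertex outside $A$ that distinguishes them. The resulting set $W_0$ has at most $k^2$ elements, and adjacency to $W_0$ determines $L(v)$. Thus the colored graph is a piece.

For a table, take $W=W_0\cup Y\cup r_1(U_1)\cup r_2(U_2)$. Its size is at most $k^2+t+2k\le q$. Outside $W$, both flags are zero and the type is determined by adjacency to $W$.

It remains to count the classes of $B$. Let $u\in B$, and let $w$ lie in a block outside $P$. If $u\notin X_2$, there is no arc $u\to w$, so $e(u,w)=\mu(u,w)$. If $u\in X_2$, there is no arc $w\to u$, so $e(u,w)=\mu(w,u)$. The neighbors of $u$ outside $B$ are thus determined by its class in $A$, its type, and whether it lies in $X_2$. This gives at most $2kt=q$ classes. ∎

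**Proof of Lemma 8.** The empty piece contributes one type. Consider a nonempty piece of $H\in\mathcal H$, with sets $B$ and $W$. For each class of $B$ that has a neighbor outside $B$, put one such neighbor in a set $W'$. Let $B'=B\cup W\cup W'$.

If $B=V(H)$, then $H[B']$ is connected. Otherwise every component of $H[B]$ has a neighbor outside $B$, and hence a neighbor in $W'$. In both cases $H[B']$ has at most $2q$ components.

Start with $C=B'$. While $H[C]$ is disconnected, take a path of $H$ that is shortest among all paths joining two different components of $H[C]$, and add its interior to $C$. By minimality, this interior avoids the current $C$. Moreover, only its first and last vertices can have a neighbor in the current $C$. Indeed, a neighbor of any other interior vertex would lie in a component different from at least one of the two end components, which would give a shorter path.

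After fewer than $2q$ rounds we obtain a connected graph $H'=H[C]$, which belongs to $\mathcal H$. Let $\partial$ be the set of vertices of $C\setminus B'$ with a neighbor in $B'$. Each round adds at most two such vertices, so $|\partial|\le4q$. The set $B'$ is a union of at most $2q$ components of $H'-\partial$.

The piece can now be recovered from $H'$ and the following data:

- the set $\partial$, which has at most $4q$ vertices;
- one vertex from each component of $H'[B']$, at most $2q$ in total;
- the set $B'\setminus B$, which has at most $2q$ vertices;
- the set $W$, which has at most $q$ vertices;
- the colors on $W\cap B$, and the color assigned to each possible neighborhood in $W$.

There are at most $(m+1)^{9q}$ choices for the first four items. The number of choices for the last is bounded in terms of $k$. ∎

**Proof of Lemma 9.** Identify $H$ with an induced subgraph of $G_i$. Choose a biconnected component of $H$, possibly a single edge, that contains at most one cut vertex of $H$. Let $C$ be its vertex set, and let $J$ be $C$ without that cut vertex. Then $J\ne\emptyset$. For each $v\in J$, the graph $H-v$ is connected and $\mathrm{nb}_H(v)\subseteq C$.

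If $|J|\le k$, any $v\in J$ has at most $k$ neighbors, and we take $E=\mathrm{nb}_H(v)$.

Otherwise choose a lowest layout node $z$ with $|V_z\cap J|>k$. It is an internal node, so $|V_z\cap J|\le2k$. Two distinct vertices $u,v\in V_z\cap J$ lie in the same class of $V_z$. They have the same neighbors outside $V_z$, and in $H$ they have no neighbors outside $C$. Therefore

$$E:=\mathrm{nb}_H(v)\,\triangle\,\mathrm{nb}_{H-v}(u)\subseteq(V_z\cap C)\setminus\{v\},$$

and $|E|\le2k$. ∎

**Proof of Corollary 3.** The left side of (2) is nondecreasing in $x(H)$ and vanishes at $x(H)=0$. Since $H'\preceq H$ implies $x(H')\ge x(H)$, the test is anti-monotone. It can be evaluated exactly by isolating the square root and squaring. Theorem 2 thus produces all columns $x(H)$ with $H\in\mathcal F$. By [19, Theorem 2], all other coefficients can be fixed to zero. Writing $w=w^+-w^-$ with $w^\pm\ge0$ leaves a rational convex quadratic program in $2|\mathcal F|+1$ variables. Such a program can be solved exactly in polynomial time [18]. ∎

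**Proof of Theorem 10.** Each part uses the standard database $\{H,G\}$ with $H$ connected. A frequent pattern with $|V(H)|$ vertices exists exactly when $H$ occurs in $G$. In (c) this holds because $H$ will be a path.

(a) We reduce from Multicolored Clique, which is W[1]-hard [9]. The input is a graph $\Gamma$ whose vertices are divided into $h$ independent parts. Create a node labeled $i$ for each vertex in part $i$, and a node labeled $\{i,j\}$ for each edge between parts $i$ and $j$. Join a vertex node to an edge node exactly when they are incident. This gives a bipartite graph $G$. Making one side a clique gives a split graph, and making both sides cliques gives a co-bipartite graph.

For circle graphs we use chords, in the manner of [6]. Assign disjoint arcs of a circle to the vertices of $\Gamma$, ordered by part. Represent a vertex by the chord joining the ends of its arc. Represent an edge $uv$ by a chord between interior points of the arcs of $u$ and $v$. Within each arc, make these points distinct and order them by the part of the other endpoint. A vertex chord then crosses an edge chord exactly when the two are incident. Use the same labels as before.

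In each case, obtain $H$ by applying the same construction to $K_h$ with singleton parts. A multicolored clique induces a copy of $H$. In the circle case this is because the endpoints of its chords have the same cyclic order as those for $K_h$. Conversely, an embedding of $H$ preserves labels and incidences, so it gives a multicolored clique. Since $|\mathcal F|\le2^{h^2}$, an output-polynomial miner would give an FPT algorithm.

(b) We reduce from Independent Set on the vertex set $[\nu]$ with parameter $h$, which is W[1]-hard [9]. Use one coordinate for each vertex and each edge, $d$ in total. Let $b_v\in\{0,1\}^d$ mark the vertex $v$ and its incident edges. The supports of $b_u$ and $b_v$ are disjoint exactly when $u$ and $v$ are distinct and non-adjacent.

Let $\omega_v$ be the label sequence $\ast,(1,b_v[1]),\dots,(d,b_v[d]),\ast$. For $j\in[h]$, let $R_j$ be the path with labels

$$\mathrm{start},\ s_0,\ \omega_1,\ s_1,\ \dots,\ \omega_\nu,\ s_\nu,\ \mathrm{end},$$

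each tagged with $j$. Let $H$ be the concatenation of $R_1,\dots,R_h$.

The graph $G$ has one *strand* for each $j$, with all its labels tagged by $j$. The strand consists of:

- a copy $R_j^-$ of $R_j$ without the end vertex, and a copy $R_j^+$ without the start vertex;
- a *strip* of $d$ layers, where layer $p$ has two vertices labeled $(p,0)$ and $(p,1)$, and consecutive layers are completely joined;
- for each $v\in[\nu]$, a new $\ast$-vertex adjacent to $s_{v-1}$ in $R_j^-$ and to layer 1, and a new $\ast$-vertex adjacent to layer $d$ and to $s_v$ in $R_j^+$.

Join the end vertex of each strand to the start vertex of the next. For each $p$, join the vertices $(p,1)$ of different strips to one another.

Given an independent set $v_1,\dots,v_h$, map $R_j$ along $R_j^-$, route $\omega_{v_j}$ through its two new $\ast$-vertices and the strip, and continue along $R_j^+$. This embeds $H$.

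Conversely, any embedding maps $R_j$ into strand $j$, starting in $R_j^-$ and ending in $R_j^+$. Some consecutive run of its vertices must therefore cross all $d$ layers of the strip. By the labels, this run is the interior of one word $\omega_{v_j}$. Since the embedding preserves non-adjacency, the vectors $b_{v_j}$ have pairwise disjoint supports. Thus $v_1,\dots,v_h$ is an independent set of size $h$.

Deleting the first and last layers of all strips removes at most $4h$ vertices. What remains is a forest together with a graph of pathwidth less than $4h$. Hence $G$ has treewidth at most $8h$, and clique-width at most $3\cdot2^{8h-1}$ by [8]. Since $H$ is a path, $|\mathcal F|\le|V(H)|^2$. The assumed miner would therefore give an FPT algorithm.

(c) Bin Packing with sizes given in unary is NP-hard [11]. Given sizes $a_1,\dots,a_r$, let $H$ be a path made of runs of $a_1,\dots,a_r$ vertices labeled 0, separated by single vertices labeled 1. For each bin, take a clique of vertices labeled 0 whose size is the capacity of the bin. Obtain $G$ by joining all these vertices to $r-1$ independent vertices labeled 1.

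The graph $G$ is a cograph and $H$ is a path, so both have clique-width at most three. Each run must be placed within one clique, and any disjoint placement of the runs extends to all of $H$. Thus $H$ is a subgraph of $G$ exactly when the items fit. Again $|\mathcal F|\le|V(H)|^2$. ∎

**Proof of Corollary 11.** The positive statement follows from Theorem 2. Suppose that $\mathcal C$ has unbounded clique-width, and hence unbounded rank-width [20].

For every circle graph $F$, each graph of sufficiently large rank-width has a vertex-minor isomorphic to $F$ [12]. If $\mathcal C$ is closed under vertex-minors, it therefore contains all circle graphs, and Theorem 10(a) applies.

Now let $\mathcal C$ be the class of $F$-free graphs. Then $F$ is not an induced subgraph of $P_4$, since cographs have bounded clique-width. We use a case distinction known from graph isomorphism [5]. A graph that is both bipartite and co-bipartite has at most four vertices. With at most three it is an induced subgraph of $P_4$. With four it is $2K_2$, $P_4$ or $C_4$, of which only $P_4$ is split. So $F$ lies outside at least one of the classes of bipartite, co-bipartite and split graphs. That class is hereditary and hence contained in $\mathcal C$, and Theorem 10(a) applies again. ∎
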